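# Jensen Gaps and the Contraction Inequality for Sequential Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how composition with a Lipschitz loss affects sequential Rademacher complexity. Rakhlin, Sridharan and Tewari proved a contraction inequality with an extra factor $\ln^{3/2}n$ and asked whether this factor can be removed. We show that it cannot, and that the best possible factor has order $\ln n$. Contraction already fails for the Euclidean ball in high dimension, where the exact factor is $\sqrt{\ln n}$ and is attained by a single ReLU unit. Smoothness restores the inequality: for an $\ell$-Lipschitz, $\beta$-smooth loss and any class of diameter $D$, the factor is at most of order $\ln(2+\beta D/\ell)$, whatever the horizon. The upper bounds come from PAC-Bayes derandomization, whose cost we measure by Jensen gaps of the loss. As an application, the minimax regret of a ReLU unit in dimension $d$ under absolute loss has order $\sqrt{n\ln(2+\min\{n,d\})}$.

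**Contents**

1. Introduction
2. Motivation and relation to existing contraction inequalities
3. Contraction bounds for general classes from the PAC-Bayes framework
4. Sharp bounds for linear hypothesis classes
5. A matching lower bound for general classes
6. PAC-Bayes ingredients from an online learner
7. Conclusion

## 1 Introduction

The contraction inequality says that composition with an $\ell$-Lipschitz function multiplies Rademacher complexity by at most $\ell$ (Ledoux and Talagrand, 1991). It is the usual way to remove a loss or an activation from a generalization bound. For martingale data and in online learning, the relevant quantity is the sequential Rademacher complexity. Rakhlin et al. (2015a) proved contraction for it up to a factor $\ln^{3/2}n$ and left open whether any such factor is needed. Block et al. (2021) removed the factor under growth assumptions on the class, which exclude the unit ball of a Hilbert space.

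We answer the question using an idea of Lemire Paquin et al. (2026). They split the loss of a deterministic predictor into a Gibbs loss and a Jensen gap. PAC-Bayes controls the first part. The second is treated as a function class of its own, so that one pays for its fluctuations instead of its size. Their bounds on this class use contraction and Gaussian comparison on a fixed sample, and neither is available for adaptive inputs. PAC-Bayes does remain valid, so we apply it again to the gap at successively finer scales.

Our results are the following.

1. For every class, we bound the contraction factor by an integral of the Jensen gap of the loss (Theorem 3.6). For smooth losses, the bound does not depend on $n$ (Corollary 3.7).
2. For the Euclidean ball, we determine the worst-case factor up to constants as a function of the horizon, the dimension and the smoothness (Theorem 4.1). This gives the minimax regret of ReLU units and of norm-bounded networks with one hidden layer (Corollary 4.4).
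3. We construct classes for which one fixed Lipschitz function increases the complexity by a factor of order $\ln n$ (Theorem 5.1). This matches the upper bound.

**Structure of the paper.** Section 2 gives the definitions and discusses earlier work. Sections 3 to 5 prove the three results in order. Two lemmas used in Section 3 share a common construction, and their proofs are deferred to Section 6.

## 2 Motivation and relation to existing contraction inequalities

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. A sequence is *predictable* if its $t$-th term is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. A predictable sequence of inputs is called a *tree*. For a class $\mathcal H$ of real functions on a set $X$, define

$$\mathfrak R_n(\mathcal H):=\sup_{\text{trees }x}\ \mathbb E\sup_{h\in\mathcal H}\sum_{t=1}^n\varepsilon_t h(x_t).$$

We do not divide by $n$. This quantity is nondecreasing and subadditive in $n$. For a loss $L:\mathbb R\times Y\to\mathbb R$, the class $L\circ\mathcal H$ consists of the maps $(x,y)\mapsto L(h(x),y)$.

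Lipschitz and smoothness assumptions refer to the first argument of $L$ and hold for every $y$. A loss is $\beta$-smooth if its derivative is $\beta$-Lipschitz, and $\beta=\infty$ means that no smoothness is assumed. The letters $c,C$ denote positive absolute constants. We often use Khintchine's inequality $\mathbb E|\sum_{t\le m}\varepsilon_t|\ge\sqrt{m/2}$ (Szarek, 1976).

A heuristic for linear predictors with $\|w\|,\|x\|\le1$ explains the role of the Jensen gap. The posterior $\mathcal N(w,\sigma^2I)$ has divergence at most $1/(2\sigma^2)$ from the centered prior. Suppose that the Jensen gap at this scale has size $\Gamma(\sigma)$. Bounding it term by term costs $n\Gamma(\sigma)$. If we instead regard it as a new loss of amplitude $\Gamma(\sigma)$, PAC-Bayes at scale $\sigma/2$ costs about $\sqrt n\,\Gamma(\sigma)/\sigma$ and leaves a finer gap. Repeating this suggests the factor

$$\sum_{\text{dyadic }\sigma\in[n^{-1/2},1]}\frac{\Gamma(\sigma)}{\sigma}.$$

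The sum is bounded for a smooth loss and logarithmic for a loss with a kink.

We now turn to earlier work. For $[-1,1]$-valued classes with $\mathfrak R_n(\mathcal H)\ge1$, Rakhlin et al. (2015a) used sequential covering numbers to prove

$$\mathfrak R_n(L\circ\mathcal H)\le C\ell\ln^{3/2}(en)\,\mathfrak R_n(\mathcal H).$$

Block et al. (2021), building on the fractional covers of Alon et al. (2021), obtained bounds by an integral of the square root of the sequential fat-shattering dimension. These give a constant factor when the integral is comparable to $\mathfrak R_n(\mathcal H)$. That can fail when the dimension at scale $\alpha$ grows like $\alpha^{-2}$. We regard the $O(\ln n)$ upper bound for Lipschitz losses as implicit in their work. To our knowledge, no example with an unbounded factor was known, and no horizon-free inequality was known for smooth losses and arbitrary classes.

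Several of our tools come from elsewhere. PAC-Bayes bounds for martingales appear in Seldin et al. (2012), and chains of posteriors in Audibert and Bousquet (2007). Lugosi and Neu (2022) iterate the remainder of Gaussian smoothing for infinitely smooth losses. Rakhlin and Sridharan (2017) derive martingale inequalities from pathwise regret bounds. Further credits are given where the tools are used.

## 3 Contraction bounds for general classes from the PAC-Bayes framework

Let $L$ be $\ell$-Lipschitz, and let $\mathcal H$ have diameter $D:=\sup_{x,h,h'}|h(x)-h'(x)|\in(0,\infty)$. Write

$$\mathfrak R:=\mathfrak R_n(\mathcal H),\qquad \kappa:=\frac{\mathfrak R}{n},\qquad \sigma_k:=\frac{\mathfrak R}{2^{k}\sqrt n},\qquad K:=\lfloor\log_2\sqrt n\rfloor .$$

Khintchine's inequality on constant trees gives $\mathfrak R\ge D\sqrt{n/8}$. Centering the range of values at each input gives $\mathfrak R\le nD/2$. Hence

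$$D\le3\sigma_0,\qquad \kappa\le\sigma_K<2\kappa\le D. \tag{1}$$

**Definition 3.1.** The *Jensen modulus* of $L$ is

$$\Gamma(\sigma):=\sup_{z,\,y,\ 0\le s\le\sigma}\Big|L(z,y)-\frac{L(z+s,y)+L(z-s,y)}2\Big|.$$

It is the largest Jensen gap under a symmetric perturbation bounded by $\sigma$. It is nondecreasing, and $\Gamma(\sigma)\le\min\{\ell\sigma,\beta\sigma^2/2\}$.

Fix a tree $(x_t,y_t)$ and a hypothesis $h_\varepsilon\in\mathcal H$ for each sign sequence. Put $z_t:=h_\varepsilon(x_t)$ and $\phi_t:=L(\cdot,y_t)$. To bound $\mathfrak R_n(L\circ\mathcal H)$, it suffices to bound $\mathbb E\sum_t\varepsilon_t\phi_t(z_t)$ uniformly over these choices.

**Definition 3.2.** A *randomized predictor* consists of a prior $P$ on a parameter space, a predictable sequence $\hat z_t(\theta)$ for each parameter $\theta$, and a posterior $Q_\varepsilon$ that may depend on all the signs. Its *cost* is $\mathbb E\,D_{\mathrm{KL}}(Q_\varepsilon\|P)$.

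Expectations below include the draw $\theta\sim Q_\varepsilon$, and $\|u\|_p:=(\frac1n\mathbb E\sum_t|u_t|^p)^{1/p}$. Two randomized predictors are used together by taking products of their priors and of their posteriors. Their costs then add.

The next two lemmas are proved in Section 6.

**Lemma 3.3 (PAC-Bayes bound for affine terms).** Consider a prior and posterior of cost $I$. Let $a_t(\theta)$ and $c_t(\theta)$ be predictable for each $\theta$, and put $u_t:=a_t+c_tz_t$. If $\|u\|_2$ and $\|c\|_2$ are finite, then

$$\mathbb E\sum_t\varepsilon_tu_t\le\sqrt{2nI}\,\|u\|_2+18\,\mathfrak R\,\|c\|_2.$$

**Lemma 3.4 (A posterior at each scale).** For $0\le k\le K$, there is a randomized predictor $\hat z^k$ of cost at most $241\cdot4^k$ with $\|z-\hat z^k\|_4\le6\sigma_k$.

We now bound the price of passing from a Gibbs loss to the deterministic loss.

**Proposition 3.5 (Cost of derandomization).** Let $0\le j\le K$, and let $\tilde z$ be a randomized predictor of cost at most $34\cdot4^j$ with $\|z-\tilde z\|_2\le3\sigma_j$. Then

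$$\mathbb E\sum_t\varepsilon_t\big(\phi_t(z_t)-\phi_t(\tilde z_t)\big)\le C\,\mathfrak R\Big(\ell+\sum_{k=j}^K\frac{\Gamma(\sigma_k)}{\sigma_k}\Big).$$

**Proof:** Write $\Gamma_k:=\Gamma(\sigma_k)$. Let $\xi$ have density $(1-|s|)_+$, and put $\phi_{t,k}(z):=\mathbb E_\xi\phi_t(z+\sigma_k\xi)$. This function is $\ell$-Lipschitz. The Jensen gap $\phi_t-\phi_{t,k}$ is bounded by $\Gamma_k$, and

$$|\phi_{t,k}''(z)|=\frac{|\phi_t(z+\sigma_k)+\phi_t(z-\sigma_k)-2\phi_t(z)|}{\sigma_k^2}\le\frac{2\Gamma_k}{\sigma_k^2}.$$

The difference $f:=\phi_{t,k+1}-\phi_{t,k}$ therefore satisfies $|f|\le2\Gamma_k$ and $|f''|\le10\Gamma_k/\sigma_k^2$. Taylor's formula gives

$$|f'|\le\frac{\sup|f|}{\sigma_k}+\frac{\sigma_k}2\sup|f''|\le\frac{7\Gamma_k}{\sigma_k}.$$

Let $T_t^k$ be the tangent line to $\phi_{t,k}$ at $\hat z^k_t$, and let $b_t^k$ be its slope. Both are predictable for each parameter. We have

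$$|\phi_t(z_t)-T_t^k(z_t)|\le\Gamma_k\Big(1+\frac{|z_t-\hat z_t^k|^2}{\sigma_k^2}\Big),\qquad |b_t^{k+1}-b_t^k|\le\frac{\Gamma_k}{\sigma_k}\Big(7+\frac{2|\hat z_t^{k+1}-\hat z_t^k|}{\sigma_k}\Big).$$

By Lemma 3.4,

$$\|\phi(z)-T^k(z)\|_2\le37\Gamma_k,\qquad\|b^{k+1}-b^k\|_2\le25\Gamma_k/\sigma_k. \tag{2}$$

Now use the identity

$$\phi_t(z_t)-\phi_t(\tilde z_t)=\big[T_t^j(z_t)-\phi_t(\tilde z_t)\big]+\sum_{k=j}^{K-1}\big[T_t^{k+1}(z_t)-T_t^k(z_t)\big]+\big[\phi_t(z_t)-T_t^K(z_t)\big].$$

Every bracket except the last has the form required by Lemma 3.3. Recall that $2^k\sqrt n=\mathfrak R/\sigma_k$.

The first bracket has cost at most $C4^j$, slope at most $\ell$, and norm at most $37\Gamma_j+3\ell\sigma_j\le40\ell\sigma_j$. It contributes at most $C\ell\mathfrak R$.

The $k$-th middle bracket has cost at most $C4^k$ and norm at most $74\Gamma_k$, and its slope is bounded in (2). It contributes at most $C\mathfrak R\Gamma_k/\sigma_k$.

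The last bracket is bounded term by term. By (1) and (2), it contributes at most $37n\Gamma_K\le74\mathfrak R\Gamma_K/\sigma_K$. ∎

**Theorem 3.6.** For every class $\mathcal H$ of diameter $D$ and every $\ell$-Lipschitz loss $L$,

$$\mathfrak R_n(L\circ\mathcal H)\le C\Big(\ell+\int_{D/(3\sqrt n)}^{2D}\frac{\Gamma(s)}{s^2}\,ds\Big)\mathfrak R_n(\mathcal H).$$

**Proof:** Let $j\le K$ be the largest index with $3\sigma_j\ge D$. By (1), this index exists, $\sigma_j\le D$, and $\sigma_K\ge D/(3\sqrt n)$. Fix $h_0\in\mathcal H$ and apply Proposition 3.5 to $\tilde z_t=h_0(x_t)$. This predictor has cost zero, and $\mathbb E\sum_t\varepsilon_t\phi_t(\tilde z_t)=0$. Finally, $\Gamma(\sigma)/\sigma\le2\int_\sigma^{2\sigma}\Gamma(s)s^{-2}ds$. ∎

**Corollary 3.7.** If $L$ is $\ell$-Lipschitz and $\beta$-smooth, with $0\le\beta\le\infty$, then

$$\mathfrak R_n(L\circ\mathcal H)\le C\ell\,\ln\big(2+\min\{n,\beta D/\ell\}\big)\,\mathfrak R_n(\mathcal H).$$

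**Proof:** Substitute $\Gamma(s)\le\min\{\ell s,\beta s^2/2\}$ in Theorem 3.6. ∎

*Remark 3.8.* No convexity is assumed. The factor is bounded in $n$ whenever $\Gamma(s)/s^2$ is integrable at zero. In particular, this holds when the derivative of the loss is Hölder continuous with any positive exponent.

## 4 Sharp bounds for linear hypothesis classes

Let $\mathcal H_d$ be the class of maps $x\mapsto\langle w,x\rangle$, where $w$ and $x$ range over the Euclidean unit ball of $\mathbb R^d$. Khintchine's inequality and the orthogonality of martingale increments give $\sqrt{n/2}\le\mathfrak R_n(\mathcal H_d)\le\sqrt n$. For this class, the logarithm in Corollary 3.7 is replaced by its square root.

**Theorem 4.1.** Let $\Lambda:=\ln(2+\min\{n,d,\beta/\ell\})$. Taking the supremum over all $\ell$-Lipschitz, $\beta$-smooth losses, we have

$$c\,\ell\sqrt{n\Lambda}\le\sup_L\mathfrak R_n(L\circ\mathcal H_d)\le C\ell\sqrt{n\Lambda}.$$

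When $\beta=\infty$, the lower bound holds for $L(z,y)=\ell\max\{z,0\}$.

We begin with the lower bound, which is itself a sum of Jensen gaps.

**Proposition 4.2.** Let $\phi:\mathbb R\to\mathbb R$ be continuous, and put $G(s):=\frac12(\phi(s)+\phi(-s))-\phi(0)$. If $J\ge1$ is an integer with $2^J\le d$ and $4^J\le n$, then

$$\mathfrak R_n(\phi\circ\mathcal H_d)\ge\frac14\sqrt{\frac nJ}\ \sum_{k=0}^{J-1}2^{k/2}\,\big|G(2^{-k/2})\big|.$$

**Proof:** Start with $2^J$ orthonormal vectors and run stages $k=J-1,\dots,0$. At stage $k$, arrange the $2^{k+1}$ current vectors in pairs. For each pair $(u,u')$, present the input $x=(u+u')/\sqrt2$ for $m_k:=\lfloor n/(J2^k)\rfloor$ rounds, and let $S$ be the sum of their signs. Replace the pair by $(u+u')/\sqrt2$ if $S\,G(2^{-k/2})>0$, and by $(u-u')/\sqrt2$ otherwise. This defines a tree of depth at most $n$.

Let $w$ be the final unit vector. For every $k$, it is a combination of the $2^k$ vectors produced at stage $k$, with coefficients $\pm2^{-k/2}$. Thus $\langle w,x\rangle=\pm2^{-k/2}$ in the first case above, and $\langle w,x\rangle=0$ in the second.

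Bound the supremum from below by the average of its values at $w$ and $-w$. A pair at stage $k$ then contributes $S\phi(0)+(S\,G(2^{-k/2}))_+$. Its expectation is

$$\tfrac12|G(2^{-k/2})|\,\mathbb E|S|\ge\tfrac14|G(2^{-k/2})|\sqrt{n/(J2^k)}.$$

Summing over pairs and stages proves the claim. ∎

Each stage fixes only relative signs, so the next stage can use the whole norm of $w$ again. For the upper bound, we show that the inputs must share one budget across all scales. We use the notation of Section 3, with $z_t=\langle w_\varepsilon,x_t\rangle$.

**Lemma 4.3.** There are randomized predictors $\tilde z^0,\dots,\tilde z^K$, with costs $I_k$, such that

$$\|z-\tilde z^k\|_2\le\sqrt3\,2^{-k},\qquad\sum_{k=0}^K4^{-k}I_k\le34,\qquad I_k\le5\cdot2^k\sqrt d.$$

**Proof:** Fix $k$ and put $\lambda=\lambda_k:=n4^{-k}\ge1$.

*A predictable subspace.* We use the online PCA procedure of Boutsidis et al. (2015). Start with the matrix $B=0$ and an empty list of directions. At round $t$, let $r_t$ be the component of $x_t$ orthogonal to the listed directions, and add $r_tr_t^\top$ to $B$. If $B$ now has an eigenvalue $\mu\ge\lambda$, append its unit eigenvector $u$ to the list and subtract $\mu uu^\top$ from $B$.

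By interlacing, there is at most one such eigenvalue, and $\mu\le\lambda+1$. After each round, $0\preceq B\prec\lambda I$, and the listed directions are orthonormal and lie in the kernel of $B$.

Let $u_1,\dots,u_m$ be the final list, with insertion times $t_j$ and eigenvalues $\mu_j$. Let $X$ and $R$ be the matrices with rows $x_t$ and $r_t$. Since $R^\top R=B+\sum_j\mu_ju_ju_j^\top$, we have $\|R\|^2\le2\lambda$, and the vectors $v_j:=Ru_j/\sqrt{\mu_j}$ are orthonormal.

Moreover, $\langle r_t,u_j\rangle=\langle x_t,u_j\rangle\mathbf 1\{t\le t_j\}$. Hence $\langle v_j,Xu_j\rangle=\sqrt{\mu_j}\ge\sqrt\lambda$. If $s_1\ge s_2\ge\cdots$ are the singular values of $X$, von Neumann's trace inequality gives

$$U_k:=\lambda^{-1/2}\sum_{i\le m}s_i\ge m.$$

Singular values below $\sqrt\lambda/2$ contribute at most $m/2\le U_k/2$. Therefore

$$\lambda_kU_k\le2\sum_is_i\sqrt{\lambda_k}\,\mathbf 1\{\sqrt{\lambda_k}\le2s_i\}.$$

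Summing the geometric series in $k$, and separately applying Cauchy–Schwarz, we obtain

$$\sum_k\lambda_kU_k\le8\sum_is_i^2\le8n,\qquad U_k\le2^k\sqrt d. \tag{3}$$

*The predictor.* The prior draws $m'\ge0$ with probability $2^{-m'-1}$ and then draws $\theta\sim\mathcal N(0,I_{m'}/m')$. For $m'=0$, the parameter is empty. Set

$$\tilde z_t^k(\theta):=\sum_{j\le m':\ t_j<t}\theta_j\langle u_j,x_t\rangle,$$

which is predictable. Let $A:=(X-R)[u_1,\dots,u_m]$ and $\theta^*_j:=\langle w_\varepsilon,u_j\rangle$. The posterior takes $m'=m$ and draws

$$\theta\sim\mathcal N\big(\theta^*,\ m^{-1}(I+A^\top A/\lambda)^{-1}\big).$$

Then $\tilde z^k=A\theta$ and $z-A\theta^*=Rw_\varepsilon$. The total squared bias is at most $2\lambda$, and the total variance is at most $\lambda$. This proves the error bound.

The $i$-th singular value of $A$ is at most $s_i+\sqrt{2\lambda}$, and $\frac12\ln(1+a^2)\le a$ for $a\ge0$. The divergence from the prior is thus at most

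$$(m+1)\ln2+\frac m2+\frac12\ln\det(I+A^\top A/\lambda)\le1+4U_k.$$

Both cost bounds now follow from (3). ∎

**Proof of Theorem 4.1:** Let $j$ be the least nonnegative integer with $2^j\ge\beta/\ell$, or $j=K$ if there is no such integer below $K$. Then $\sum_{k=j}^K\Gamma(\sigma_k)/\sigma_k\le\ell$. Since $\sigma_j\ge2^{-j}/\sqrt2$, Proposition 3.5 applies to $\tilde z^j$. It bounds the cost of derandomization by $C\ell\sqrt n$.

For the Gibbs term, put $\tilde z^{-1}:=0$ and apply Lemma 3.3, with zero slope, to each difference $\phi_t(\tilde z_t^k)-\phi_t(\tilde z_t^{k-1})$. This gives

$$\mathbb E\sum_t\varepsilon_t\phi_t(\tilde z_t^j)\le C\ell\sqrt n\sum_{k=0}^j2^{-k}\sqrt{I_k}.$$

There are at most $C\Lambda$ indices $k\le j$ with $4^k\le d$. By Cauchy–Schwarz and Lemma 4.3, their terms sum to at most $C\sqrt\Lambda$. The remaining terms are at most $\sqrt5\,d^{1/4}2^{-k/2}$ and sum to at most $C$. This proves the upper bound.

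For the lower bound, let $J:=\lfloor\log_2\min\{\sqrt n,d,\beta/\ell\}\rfloor$, and first suppose that $J\ge1$. For finite $\beta$, take the Huber function, equal to $\beta z^2/2$ for $|z|\le\ell/\beta$ and to $\ell|z|-\ell^2/(2\beta)$ elsewhere. For $\beta=\infty$, take $\ell\max\{z,0\}$. In both cases $G(s)\ge\ell s/2$ for $s\ge\ell/\beta$, so Proposition 4.2 gives $\ell\sqrt{nJ}/8$.

Otherwise $\Lambda$ is bounded by an absolute constant. A constant tree then gives $c\ell\sqrt n$, both for $\ell z$ and for $\ell\max\{z,0\}$. ∎

**Corollary 4.4 (Regret of ReLU networks).** Consider online regression with absolute loss, labels in $[-1,1]$ and inputs in the unit ball of $\mathbb R^d$. The minimax regret against the units $x\mapsto\max\{\langle w,x\rangle,0\}$ with $\|w\|\le1$ has order

$$\sqrt{n\ln(2+\min\{n,d\})}.$$

The same holds against linear combinations of these units whose coefficients have $\ell_1$ norm at most one.

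**Proof:** For a $[-1,1]$-valued class, this minimax regret lies between $\mathfrak R_n$ and $2\mathfrak R_n$ (Rakhlin et al., 2015b). Passing to the symmetric convex hull of a class that contains zero at most doubles $\mathfrak R_n$. Now apply Theorem 4.1. ∎

*Remark 4.5.* The classical unnormalized Rademacher complexity of these classes has order $\sqrt n$. The regret also has order $\sqrt n$ if ReLU is replaced by $\tanh$. The logarithm thus requires both adaptive inputs and a nonsmooth activation.

## 5 A matching lower bound for general classes

**Theorem 5.1.** There is a $1$-Lipschitz function $\phi:\mathbb R\to\mathbb R$ with the following property. For every $n\ge2$, some finite class $\mathcal H$ of $[-1,1]$-valued functions satisfies

$$\mathfrak R_n(\phi\circ\mathcal H)\ge c\ln n\cdot\mathfrak R_n(\mathcal H)>0.$$

In Proposition 4.2, each round uses one scale. Here each round uses all scales at once, through the digits of a real number. Every digit carries a sign, which $\phi$ erases. To gain anything without $\phi$, a tree has to correlate with these signs. We make the signs encode digits that are queried later, so that such a correlation determines those digits in advance and makes them useless.

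**The function.** For $d_i\in\{-1,0,1\}$, define

$$\phi\Big(\sum_{i\ge0}d_i8^{-i}\Big):=\frac12\sum_{i\ge0}|d_i|8^{-i}.$$

If two digit sequences first differ at position $i$, the arguments differ by at least $\frac578^{-i}$ and the values by at most $\frac478^{-i}$. Hence $\phi$ is well defined and extends to a $1$-Lipschitz function on $\mathbb R$.

**The class.** Fix an integer $J\ge1$. For $1\le k\le J$, put

$$M:=64^J,\qquad N_k:=64^{2J+k},\qquad\alpha_k:=(MN_k)^{-1/2}=8^{-3J-k}.$$

Let $n:=MN_J=64^{4J}$ and $\gamma:=6\ln n\le100J$. Then

$$M\gamma\le16^{-r}N_k\qquad(1\le r,k\le J). \tag{4}$$

A *cell* is a pair $u=(m,k)$ with *phase* $m\in\{1,\dots,M\}$ and *level* $k\in\{1,\dots,J\}$. A parameter $b$ assigns a string $b_u\in\{0,1\}^{N_k}$ to each cell. We write $b_{<m}$ for its restriction to the phases before $m$. For $1\le r\le J$, define the set of cells

$$\mathcal C_r(u):=\{(m',k'):\ k-k'\ge r,\ \ m<m'\le m+2^{k-k'}\},$$

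and call $\mathcal C(u):=\mathcal C_1(u)$ the *cone* of $u$. Three properties follow from the definition.

- **(a)** If $v\in\mathcal C(u)$, then $\mathcal C(v)\subseteq\mathcal C(u)$, because $2^s+2^{s'}\le2^{s+s'}$ for $s,s'\ge1$.
- **(b)** Every cell of $\mathcal C(u)\setminus\mathcal C_r(u)$ has phase at most $m+2^{r-1}$.
- **(c)** The cells of $\mathcal C_r(u)$ hold at most $\sum_{s\ge r}32^{-s}N_k\le16^{-r}N_k$ bits.

For each $u$, choose $\pm1$-valued parity functions $\chi_{u,1},\dots,\chi_{u,N_k}$ of the bits in $\mathcal C(u)$ such that, for all $r\le J$,

$$\sum_j\chi_{u,j}(b)\chi_{u,j}(b')\le2\cdot4^{-r}N_k\quad\text{whenever }b\ne b'\text{ differ only on }\mathcal C_r(u). \tag{5}$$

Independent uniformly random parities have this property with positive probability. Indeed, the sum depends only on $b\oplus b'$. For each nonzero difference, Hoeffding's inequality bounds the failure probability by $\exp(-2\cdot16^{-r}N_k)$. By (c) and (4), the union bound is at most $Je^{-\gamma}<1$.

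Define the digits $d_{u,j}(b):=b_{u,j}\chi_{u,j}(b)$. An input is a triple $(m,a,i)$, where $a$ is a possible value of $b_{<m}$ and $1\le i\le N_J$. With $i_k:=\lceil iN_k/N_J\rceil$, set

$$h_b(m,a,i):=\mathbf 1\{a=b_{<m}\}\sum_{k=1}^J\alpha_k\,d_{(m,k),i_k}(b),\qquad\mathcal H:=\{h_b\}_b.$$

**Lemma 5.2.** We have $\mathfrak R_n(\phi\circ\mathcal H)\ge J\sqrt n/(4\sqrt2)$.

**Proof:** We construct $b$ phase by phase. In phase $m$, present the inputs $(m,b_{<m},i)$ for $i=1,\dots,N_J$. Then set $b_{(m,k),j}=1$ exactly when the $N_J/N_k$ signs of the rounds with $i_k=j$ have a positive sum. On these inputs,

$$\phi(h_b(m,b_{<m},i))=\tfrac12\sum_k\alpha_kb_{(m,k),i_k}.$$

By Khintchine's inequality, each cell contributes at least $\frac14\alpha_kN_k\sqrt{N_J/(2N_k)}=\sqrt n/(4\sqrt2M)$ in expectation. There are $MJ$ cells. ∎

The upper bound on $\mathfrak R_n(\mathcal H)$ needs a counting lemma.

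**Lemma 5.3.** Fix $r\le J$. Let $\mathcal A$ be a set of cells containing no pair $u=(m,k)$, $v=(m',k')$ with $v\in\mathcal C(u)$ and $m'>m+2^{r-1}$. If $A_m$ is the number of its cells in phase $m$, then $\sum_mA_m^2\le C2^rM$.

**Proof:** For $1\le s<J$, let $p_s$ be the number of phases with $A_m\ge s+1$. If $p_s>0$, take every $2^r$-th of these phases, starting with the first. This gives $m_0<\dots<m_q$ with $p_s\le2^r(q+1)$.

Let $k_i$ be the largest level that $\mathcal A$ uses in phase $m_i$. Phase $m_{i+1}$ contains a cell of level at most $k_{i+1}-s$, and this cell is not in the cone of $(m_i,k_i)$. Hence

$$k_i-k_{i+1}+s\le\log_2(m_{i+1}-m_i).$$

For $q\ge1$, summation and concavity give $qs\le J+q\log_2(M/q)$. So either $q\le2J/s$ or $q\le M2^{-s/2}$. In all cases, $p_s\le2^r(3J/s+M2^{-s/2})$. Therefore

$$\sum_mA_m^2\le M+\sum_{s<J}(2s+1)p_s\le C2^r(J^2+M),$$

and $J^2\le M$. ∎

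**Proposition 5.4.** We have $\mathfrak R_n(\mathcal H)\le C\sqrt n$.

**Proof:** Fix an arbitrary tree. Given $\varepsilon$ and $b$, call $t$ an *$m$-round* if $x_t=(m,b_{<m},i)$ for some $i$. Let $n_m$ be the number of $m$-rounds and put $\nu_m:=n_m+n/M$, so that $\sum_m\nu_m\le2n$. Let $t_m$ be the first round that is an $m'$-round for some $m'\ge m$, with $t_m=\infty$ if there is none. The input $x_{t_m}$ displays $b_{<m}$.

For $u=(m,k)$, let $S_{u,j}(t)$ be the sum of the signs in the $m$-rounds up to time $t$ that have $i_k=j$. The *digit sequence* of $u$ equals $d_{u,i_k}(b)$ in the $m$-rounds and zero in all other rounds. Its inner product with $\varepsilon$ is

$$G_u:=\sum_jS_{u,j}(n)d_{u,j}(b),\qquad\text{and}\qquad\sum_t\varepsilon_th_b(x_t)=\sum_{u=(m,k)}\alpha_kG_u.$$

We will take union bounds over rules that generate predictable sequences without reference to $b$. If a rule tries to read bits that an input does not display, its sequence is set to zero. We use the following bound for a predictable sequence $e_t\in\{-1,0,1\}$ and $a>0$:

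$$\mathbb P\Big(\sum_t\varepsilon_te_t>\sqrt{2a\textstyle\sum_te_t^2}\Big)\le ne^{-a}. \tag{6}$$

To prove it, apply the exponential supermartingale separately for each positive value of $\sum_te_t^2$.

*Step 1: a bound on all correlations.* Except with probability $n^2e^{-\gamma}$, we have, for all $b$, $u=(m,k)$, $t$ and $w\in[-1,1]^{N_k}$,

$$\Big|\sum_jw_jS_{u,j}(t)\Big|\le\sqrt{2\nu_m(\|w\|^2+M\gamma)}. \tag{7}$$

Once $u$ and the value of $t_m$ are specified, the $m$-rounds are recognized predictably. There are at most $n^2$ such specifications. For each, we use the method of mixtures (de la Peña et al., 2004). Let $n_{u,j}(t)$ be the number of terms in $S_{u,j}(t)$, and put $\lambda:=n/(M\gamma)$. Integrate the supermartingale $\exp\sum_j(\theta_jS_{u,j}-\theta_j^2n_{u,j}/2)$ over $\theta\sim\mathcal N(0,I/\lambda)$. By the maximal inequality, except with probability $e^{-\gamma}$, for all $t$,

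$$\sum_j\frac{S_{u,j}(t)^2}{\lambda+n_{u,j}(t)}\le\sum_j\ln\Big(1+\frac{n_{u,j}(t)}\lambda\Big)+2\gamma\le\frac{2\nu_m}\lambda.$$

Since $\sum_jw_j^2(\lambda+n_{u,j}(t))\le\lambda\|w\|^2+n$, Cauchy–Schwarz gives (7).

*Step 2: late rounds contribute little.* Fix $u=(m,k)$, $r\le J$, a time $\tau\le n$, and an assignment $\zeta$ of the bits in $\mathcal C_r(u)$. Consider the rule that reads the phases up to $m+2^{r-1}$ from $x_\tau$ and uses $\zeta$ on $\mathcal C_r(u)$. By (b), these data determine the digits of $u$. The rule outputs zero before time $\tau$, and the resulting digit sequence from time $\tau$ on. This sequence is predictable.

Apply (6) with $a=2\cdot16^{-r}N_k$. By (c) and (4), the total failure probability is at most $n^3e^{-\gamma}$. Outside this event, for every $b$, $u$ and $r$ with $\tau:=t_{m+2^{r-1}+1}<\infty$,

$$G_u-\sum_jS_{u,j}(\tau-1)d_{u,j}(b)\le2\cdot4^{-r}\sqrt{n_mN_k}\le2^{-r}\sqrt{\nu_mN_k}. \tag{8}$$

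*Step 3: a large correlation determines the cone.* Call $u=(m,k)$ *$r$-active* if $G_u\ge4\cdot2^{-r}\sqrt{\nu_mN_k}$. Call a cell $v$ *dead* if, for some $r\le J$, it lies in the cone of an $r$-active cell $(m,k)$ and has phase greater than $m+2^{r-1}$. All other cells are *live*.

Suppose that (7) and (8) hold, that $u$ is $r$-active, and that $\tau:=t_{m+2^{r-1}+1}<\infty$. Let $b^\zeta$ be $b$ with its bits on $\mathcal C_r(u)$ replaced by $\zeta$. Give $\zeta$ the score

$$\sum_jS_{u,j}(\tau-1)d_{u,j}(b^\zeta).$$

By (b), all scores can be computed from $(u,r,\tau)$ and the signs before time $\tau$. By (8), the true assignment has score at least $3\cdot2^{-r}\sqrt{\nu_mN_k}$.

Fewer than $4^r$ assignments have a score this large, by the argument behind the Johnson bound. Indeed, suppose that $4^r$ of them do, and let $w$ be the average of their digit vectors. They all use the same string $b_u$, so (5) gives $\|w\|^2\le3\cdot4^{-r}N_k$. By (7) and (4), their average score is at most $\sqrt8\cdot2^{-r}\sqrt{\nu_mN_k}$, a contradiction.

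Rank the assignments by decreasing score, breaking ties in a fixed order. The true assignment has rank at most $4^r$. Together with $(u,r,\tau)$ and the signs before $\tau$, this rank determines $b$ on all of $\mathcal C(u)$. By (a), it also determines the digits of every $v\in\mathcal C(u)$.

Now let $v\in\mathcal C(u)$ have phase $m'>m+2^{r-1}$. If $t_{m'}=\infty$, then $G_v=0$. Otherwise $\tau\le t_{m'}\le n$, and the whole digit sequence of $v$ is generated predictably from the tuple

$$(u,\ r,\ \tau,\ \text{rank},\ v,\ t_{m'}).$$

There are at most $(MJ)^2J4^Jn^2\le n^3$ tuples. Apply (6) with $a=\gamma$ to each. Excluding a further event of probability $n^4e^{-\gamma}$, we get $G_v\le\sqrt{2\gamma n}$ for every $b$ and every dead cell. By (4),

$$\sum_{\text{dead }u=(m,k)}\alpha_kG_u\le MJ\alpha_1\sqrt{2\gamma n}\le J4^{-J}\sqrt{2n}\le\sqrt n.$$

*Step 4: summing over live cells.* Let $A_{m,r}$ count the live $r$-active cells in phase $m$. For each $r$, the set of live $r$-active cells satisfies the assumption of Lemma 5.3.

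By (7) and (4), every cell has $G_u\le2\sqrt{\nu_mN_k}$. A dyadic decomposition therefore gives

$$G_u\le4\sqrt{\nu_mN_k}\Big(2^{-J}+\sum_{r=1}^J2^{-r}\mathbf 1\{u\text{ is }r\text{-active}\}\Big).$$

Using Cauchy–Schwarz over $m$ and then Lemma 5.3, we obtain

$$\sum_{\text{live }u=(m,k)}\alpha_kG_u\le\frac4{\sqrt M}\sum_m\sqrt{\nu_m}\Big(1+\sum_r2^{-r}A_{m,r}\Big)\le C\sqrt n\Big(1+\sum_r2^{-r/2}\Big).$$

Thus $\sup_b\sum_t\varepsilon_th_b(x_t)\le C\sqrt n$, except with probability at most $3n^4e^{-\gamma}=3n^{-2}$. The supremum never exceeds $n$, so the exceptional event adds at most $3/n$ to its expectation. ∎

**Proof of Theorem 5.1:** For $n=64^{4J}$, combine Lemma 5.2 and Proposition 5.4. For $64^{4J}\le n<64^{4J+4}$, use the same class, together with monotonicity and subadditivity in $n$. For $n<64^4$, the class of the two constant functions $0$ and $1$ has ratio $1/2$, which suffices after decreasing $c$. ∎

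*Remark 5.5.* Smoothing $\phi$ at scale $n^{-1/2}$, as in Proposition 3.5, gives a $1$-Lipschitz, $2\sqrt n$-smooth function and changes the complexity by at most $\sqrt n$. Hence the factor $\ln(2+\beta D/\ell)$ in Corollary 3.7 cannot be replaced by a function of $\beta D/\ell$ of smaller order.

## 6 PAC-Bayes ingredients from an online learner

It remains to prove Lemmas 3.3 and 3.4. A general class has no natural Gaussian posterior, and we use an online learner in its place. Building a potential from a martingale inequality goes back to Pisier (1975); see Srebro et al. (2011) for its use in online learning.

**Lemma 6.1.** There is a deterministic rule that produces $p_t\in\mathbb R$ from $x_1,g_1,\dots,x_{t-1},g_{t-1},x_t$ such that, for all inputs and all real $g_1,\dots,g_n$,

$$\sup_{h\in\mathcal H}\sum_{t=1}^ng_t\big(h(x_t)-p_t\big)\le\kappa\Big(5n+4\sum_tg_t^2\Big).$$

**Proof:** Let $\delta_x(h):=h(x)$. For a finite linear combination $S$ of such evaluations, define

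$$V_m(S):=\sup_{\text{trees }x}\mathbb E\sup_h\Big[S(h)+\sum_{t=1}^m\varepsilon_th(x_t)\Big],\qquad\Phi:=\frac1n\sum_{m=0}^{n-1}V_m.$$

These functions are convex, and $V_0\le V_m\le V_0+\mathfrak R$ for $m\le n$. Joining two trees under a root $x$ gives $\frac12(V_m(S+\delta_x)+V_m(S-\delta_x))\le V_{m+1}(S)$. Averaging over $m$, we get

$$\Phi(S+\delta_x)+\Phi(S-\delta_x)-2\Phi(S)\le2\kappa. \tag{9}$$

Let $p$ be the right derivative of $g\mapsto\Phi(S+g\delta_x)$ at zero, and put $f(g):=\Phi(S+g\delta_x)-\Phi(S)-pg$. This function is convex and nonnegative. Summing (9) over integer shifts gives $f(j)+f(-j)\le2\kappa j^2$ for integers $j\ge0$. Hence

$$f(g)\le2\kappa\lceil|g|\rceil^2\le4\kappa(1+g^2).$$

Define $p_t$ as this $p$ for $S=\sum_{s<t}g_s\delta_{x_s}$ and $x=x_t$. Sum the last inequality over $t$, and use $\Phi(0)\le n\kappa$ and $\Phi(S)\ge\sup_hS(h)$. ∎

**Proof of Lemma 3.3:** Fix $\lambda,s>0$ and a parameter $\theta$. The function

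$$\psi_t(z):=\lambda\varepsilon_t(a_t+c_tz)-\ln\cosh\big(\lambda(a_t+c_tz)\big)$$

is concave, and $|\psi_t'|\le2\lambda|c_t|$. Run the learner of Lemma 6.1 with $g_t:=\psi_t'(p_t)/(\lambda s)$. Concavity gives, for every sign sequence,

$$\sum_t\psi_t(z_t)\le\sum_t\psi_t(p_t)+\lambda\kappa\Big(5ns+\frac{16}s\sum_tc_t^2\Big).$$

For fixed $\theta$, the sequence $p_t$ is predictable, so $Z:=\sum_t\psi_t(p_t)$ satisfies $\mathbb E_\varepsilon e^Z=1$. The change of measure inequality $\mathbb E_QZ\le D_{\mathrm{KL}}(Q\|P)+\ln\mathbb E_Pe^Z$, followed by Jensen's inequality, gives $\mathbb EZ\le I$. Since $\ln\cosh a\le a^2/2$,

$$\mathbb E\sum_t\varepsilon_tu_t\le\frac{\lambda n}2\|u\|_2^2+\frac I\lambda+\mathfrak R\Big(5s+\frac{16}s\|c\|_2^2\Big).$$

Optimize over $\lambda$ and $s$, and use $2\sqrt{80}\le18$. ∎

The last proof passes advice to the learner in randomly chosen rounds, in the spirit of Alon et al. (2021). We let the probability of giving advice grow with the current error, which yields the fourth moment bound.

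**Proof of Lemma 3.4:** Put $\sigma:=\sigma_k$ and $\eta:=\kappa/\sigma\le1$, so that $n\eta^2=4^k$. The parameter is $\theta\in\mathbb Z^n$. Given $\theta$, run the learner with $g_t:=\theta_t/(8\eta)$ and output the predictable sequence $\hat z_t:=p_t+\sigma\theta_t$. Under the prior, the coordinates of $\theta$ are independent with law

$$\pi(0)=1-\eta^2/2,\qquad\pi(j)=\eta^22^{-|j|}/4\quad(j\ne0).$$

The posterior draws the coordinates in order. Let $j_t$ be $(z_t-p_t)/\sigma$ rounded toward zero. Set $\theta_t=j_t$ with probability $q_t:=\min\{1,\eta^2j_t^2\}$, and $\theta_t=0$ otherwise.

Under the posterior, $g_t(z_t-p_t)\ge\kappa\theta_t^2/(8\eta^2)$, while $4\kappa g_t^2=\kappa\theta_t^2/(16\eta^2)$. Lemma 6.1 therefore gives $\sum_t\theta_t^2\le80n\eta^2$. Taking expectations,

$$\mathbb E\sum_tq_tj_t^2\le80n\eta^2. \tag{10}$$

The conditional divergence of the $t$-th coordinate from $\pi$ is at most

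$$q_t\ln\big(4j_t^22^{|j_t|}\big)+\ln\frac1{\pi(0)}\le3q_tj_t^2+\eta^2,$$

where the first term is zero if $j_t=0$. By the chain rule and (10), the cost is at most $241n\eta^2$.

If $\theta_t=j_t$, then $|z_t-\hat z_t|\le\sigma$. Otherwise $j_t\ne0$ and $q_t<1$, so

$$|z_t-\hat z_t|^4\le16\sigma^4j_t^4=16\sigma^4q_tj_t^2/\eta^2.$$

By (10), $\|z-\hat z\|_4^4\le1281\sigma^4\le(6\sigma)^4$. ∎

## 7 Conclusion

Sequential Rademacher complexity does not satisfy the contraction inequality with an absolute constant. The worst-case factor has order $\ln n$ for general classes and $\sqrt{\ln n}$ for the Euclidean ball in high dimension. The Jensen gap of the loss controls this factor, and keeps it bounded in $n$ when the loss is smooth.

The function in Theorem 5.1 has kinks at all scales. For ReLU and arbitrary classes, our results place the worst-case factor between $\sqrt{\ln n}$ and $\ln n$, and we have not determined its order. It would also be interesting to know whether the factor accumulates across the layers of a deep ReLU network.

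## References

N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research*, 8, 2007.

A. Block, Y. Dagan and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. *COLT*, 2021.

C. Boutsidis, D. Garber, Z. Karnin and E. Liberty. Online principal components analysis. *SODA*, 2015.

V. H. de la Peña, M. J. Klass and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32, 2004.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

A. Lemire Paquin, B. Chaib-Draa and P. Giguère. Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105, 2026.

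G. Lugosi and G. Neu. Generalization bounds via convex analysis. *COLT*, 2022.

G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20, 1975.

A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.

A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161, 2015a.

A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16, 2015b.

Y. Seldin, F. Laviolette, N. Cesa-Bianchi, J. Shawe-Taylor and P. Auer. PAC-Bayesian inequalities for martingales. *IEEE Transactions on Information Theory*, 58, 2012.

N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.
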